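# Private Hierarchical Heavy Hitters in One Pass, with Optimal Error and Near-Optimal Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *hierarchical heavy hitter* (HHH) is a node of a hierarchy whose count reaches a threshold $\tau$ after its selected descendants are discounted. Biswas, Cormode, Kanza, Srivastava and Zhou gave a differentially private HHH algorithm with error about $\log^2(1/\delta)/\varepsilon$ that keeps the whole dataset in memory. Their streaming algorithm allows false positives and has noise linear in the height $h$. In this paper, we obtain their offline guarantee in one pass over $n$ records, for every error $\alpha\ge C\varepsilon^{-1}\log\frac{nh}{\tau\beta}$, where $\beta$ is the failure probability. The parameter $\delta$ restricts only the threshold. Up to logarithmic factors, the algorithm uses
$$\min\Big\{n,\ \frac{n\tau}{\alpha^2},\ \frac n\alpha\sqrt{\frac n\tau}\Big\}$$
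words of memory. On binary hierarchies and for small $\delta$, we show that the error bound is optimal up to a constant. We also show that the memory is optimal up to logarithmic factors, even among non-private algorithms.

## 1 Introduction

Finding the frequent items of a dataset is a basic task in data analysis. When items are drawn from a hierarchy, such as network addresses or locations, one also wants to know at which granularity the mass is concentrated. The *Hierarchical Heavy Hitters* problem of Cormode, Korn, Muthukrishnan and Srivastava [2] captures this. We move up the hierarchy and select a node if its *residual count* reaches a threshold $\tau$. The residual count is the number of records below the node that no selected descendant has claimed.

Consider a network operator who wants to publish the address prefixes responsible for its traffic. The records are confidential, which calls for differential privacy (DP). They are also too numerous to store, which calls for a streaming algorithm. We ask how much error and memory these two requirements cost together.

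Residual counts make HHH harder than finding the nodes with large total count. Suppose that $\tau=100$ and that a node has total count $10{,}050$, of which $10{,}000$ is claimed by a hundred selected children. Its residual count is $50$, so it should not be selected. An error of one unit per child is enough to reverse this decision.

### 1.1 Related work

#### *1.1.1 Streaming HHH*

Most streaming algorithms give *one-sided* coverage: they miss no node with large residual count, but may report nodes with small residual count. This includes the sampling-based algorithms of [5, 6]. Mitzenmacher, Steinke and Thaler [3] also bound the error in residual counts. Their bound reaches error $\alpha$ with $O(hn^2/(\alpha\tau))$ counters. Hershberger, Shrivastava, Suri and Tóth [4] show that a deterministic algorithm needs $\Omega((n/\tau)^2)$ space to avoid false positives, and give a matching algorithm. We know of no earlier tight trade-off for randomised algorithms.

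#### *1.1.2 Private Counting*

The closest work is that of Biswas, Cormode, Kanza, Srivastava and Zhou [1]. Their main result [1: Theorems 3.6.1 and 3.6.2] builds on the threshold monitor of [11]. It is an offline algorithm with two-sided coverage and error
$$O\Big(\frac{\log(1/\delta)}{\varepsilon}\cdot\log\frac{\log(1/\delta)}{\varepsilon}\cdot\log\frac{h}{\delta\beta}\Big).\tag{1}$$
Their streaming algorithm keeps one private Misra–Gries sketch [12] per level. Its coverage is one-sided and its noise has scale $h/\varepsilon$. They leave open whether the gap between the two settings is necessary.

The easier task of classifying nodes by total count is studied offline in [7, 8, 9, 10]. For fixed $\varepsilon$ and $\delta$, Bao, Cormode, Xiao and Yu [9] reach error $O(\log\log h)$. Lebeda and Wu [10] obtain the optimal pure-DP error on binary tries. They first prune the tree and then sample using a partition function over antichains. We use the same two-stage plan and the same recursion for the partition function. Their sampler runs top-down on fixed counts. Ours runs bottom-up on residual counts that depend on earlier decisions, and needs a different analysis.

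### 1.2 Our results

Throughout the paper,
$$\ell:=\ln\frac{nh}{\tau\beta},\qquad L:=\ln\frac{nh}{\beta\delta},\qquad s^\star:=\min\Big\{n,\ \frac{n\tau}{\alpha^2},\ \frac n\alpha\sqrt{\frac n\tau}\Big\}.$$

#### *1.2.1 Non-Streaming Setting*

Our starting point is an offline mechanism with an explicit output density. The reciprocal of this density is a positive combination of exponentials of simple linear queries. This gives privacy with no composition over levels, and it is what lets us run the mechanism without storing the data.

#### *1.2.2 Streaming Setting*

Our main result determines the trade-off between error and memory.

1. **Algorithm (Theorem 4.4.1).** Let $\alpha\ge C\ell/\varepsilon$ and $\tau\ge\max\{2\alpha,CL/\varepsilon\}$. There is a one-pass $(\varepsilon,\delta)$-DP algorithm that satisfies all conclusions of [1: Theorem 3.6.2] with error $\alpha$. It uses $O(L^4s^\star)$ words and polynomial time.
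2. **Memory lower bound (Theorem 5.1.1).** On binary hierarchies, where a word has $\Theta(h)$ bits, every one-pass algorithm needs $\Omega(hs^\star)$ bits, whether or not it is private.
3. **Error lower bound (Theorem 5.2.1).** On the same hierarchies, if $\delta\le\beta/(nh)$, every private algorithm needs $\alpha=\Omega(\ell/\varepsilon)$, whatever its memory.

The analysis in [1] assumes $n\le1/\delta$. Under that assumption $\ell\le L=O(\log\frac h{\delta\beta})$. Our error and our threshold condition therefore both improve on (1) by a factor of order at least $\log(1/\delta)\log(\log(1/\delta)/\varepsilon)$.

| Algorithm | Coverage | Error due to privacy | Words for error $\alpha$ |
|---|---|---|---|
| [1], offline | two-sided | Equation (1) | whole dataset |
| [1], streaming | one-sided | $O(hL/\varepsilon)$ | $O(hn/\alpha)$ |
| Theorem 4.4.1 | two-sided | $O(\ell/\varepsilon)$ | $O(L^4s^\star)$ |

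Thus the offline guarantee survives streaming with no polynomial dependence on $h$, in either the error or the number of words. As in the offline theorem of [1], our guarantee on total counts is relative. We do not claim the absolute bound on total counts stated in their streaming theorem.

**Section 2** states the problem. **Section 3** presents the offline mechanism, **Section 4** the streaming algorithm, and **Section 5** the lower bounds.

## 2 Prelims and Problem Statement

### 2.1 General Notation

We write $[m]=\{1,\dots,m\}$, $\mathbf 1_x$ for the unit vector at $x$, and $d_{\rm TV}$ for total variation distance. We use the Chernoff bound in the following form. If $B$ is binomial, $M\ge\mathbb EB$ and $0<\gamma\le1$, then
$$\Pr\big[|B-\mathbb EB|>\gamma M\big]\le2e^{-\gamma^2M/3}.\tag{2}$$

### 2.2 Differential Privacy Definitions

A stream has at most $n$ records, where $n$ is public. Two streams are *neighbours* if one arises from the other by inserting one record at any position.

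**Definition 2.2.1 (Differential Privacy)** An algorithm $A$ is $(\varepsilon,\delta)$-DP if $\Pr[A(X)\in\mathcal E]\le e^\varepsilon\Pr[A(X')\in\mathcal E]+\delta$ for all neighbours $X,X'$ and all events $\mathcal E$. When $\delta=0$ we write $\varepsilon$-DP.

Besides adaptive composition and post-processing, we use two standard facts.

**Theorem 2.2.2 (Subsampling [21])** Keep each record independently with probability $q$, and run an $\varepsilon_0$-DP algorithm on the kept records. The result is $\ln(1+q(e^{\varepsilon_0}-1))$-DP.

**Theorem 2.2.3 (Group Privacy [20])** If $A$ is $(\varepsilon,\delta)$-DP and $X,X'$ differ by $j$ insertions, then $\Pr[A(X)\in\mathcal E]\le e^{j\varepsilon}(\Pr[A(X')\in\mathcal E]+j\delta)$.

### 2.3 Hierarchies

A hierarchy $\mathcal H$ is a finite public rooted tree of height $h\ge1$ with root $*$. Records are leaves. We write $u\succeq p$ if $u$ lies at or below $p$, and $u\succ p$ if also $u\ne p$. An *antichain* is a possibly empty set of pairwise incomparable nodes. We order the leaves depth-first, so the leaves below any node form an interval. We also write $X$ for the vector of leaf counts of the stream $X$, and $f_X(p)$ for the number of records below $p$.

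A *trunk* is a set $\mathcal T\subseteq\mathcal H$ that contains the root and is closed under taking ancestors. Its *tips* are its nodes that have no child in $\mathcal T$.

**Definition 2.3.1 (Cells And Residual Counts)** For $\mathcal S\subseteq\mathcal H$, the *cell* $\mathcal C_{\mathcal S}(p)$ is the set of leaves $x\succeq p$ for which no $s\in\mathcal S$ satisfies $x\succeq s\succ p$. For a real vector $y$ on the leaves, the *residual count* of $p$ is
$$F_{y,\mathcal S}(p):=\sum_{x\in\mathcal C_{\mathcal S}(p)}y(x).$$

The cells of the nodes in $\mathcal S\cup\{*\}$ partition the leaves.

#### *2.3.1 Approximate Hierarchical Heavy Hitters*

**Definition 2.3.2 (Accuracy)** Let $0<\alpha\le\tau/2$. An output $(\mathcal S,(z_p)_{p\in\mathcal S})$ is *$\alpha$-accurate* for $X$ if it satisfies:

1. **Coverage:** $F_{X,\mathcal S}(p)\ge\tau-\alpha$ for all $p\in\mathcal S$, and $F_{X,\mathcal S}(p)\le\tau+\alpha$ for all $p\notin\mathcal S$.
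2. **Error:** $|z_p-F_{X,\mathcal S}(p)|\le\frac\alpha\tau F_{X,\mathcal S}(p)$ for all $p\in\mathcal S$.

It is *$\alpha$-accurate on $\mathcal T$* if these conditions hold for the nodes $p\in\mathcal T$.

Accuracy implies the relative error bounds of [1: Theorem 3.6.2]. Let $\tilde f(p)$ be the sum of $z_s$ over the $c_p$ selected nodes $s\succeq p$. For $p\in\mathcal S$, summing the error condition shows that $\tilde f(p)$ estimates $f_X(p)$ with relative error at most $\alpha/\tau$. For $p\notin\mathcal S$ with $f_X(p)>0$, the relative error is at most
$$\frac\alpha\tau+\frac{F_{X,\mathcal S}(p)}{f_X(p)}\le\frac\alpha\tau+\frac{\tau+\alpha}{\tau+\alpha+c_p(\tau-\alpha)}\le\frac1{c_p+1}+\frac{2\alpha}\tau .$$

**Definition 2.3.3 (Streaming Model)** The algorithm reads the stream once and produces one output at the end. A *word* holds a node name or an $O(\log n)$-bit integer. The algorithm can compute parents and compare leaves. As in [1], it may use real arithmetic and continuous noise.

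Our algorithm stores only words during the pass. Real registers used afterwards are also counted towards its memory.

## 3 Offline Private Hierarchical Heavy Hitters

### 3.1 Independent Tests

The algorithm of [1] tests each node with fresh noise. A record can take part in about $\log(1/\delta)$ tests near the threshold before one succeeds, and the noise must pay for all of them. We instead let each test depend on the failed tests below it, so that the failure probabilities telescope.

### 3.2 Our Approach

We define the mechanism for every real vector $y$, because Section 4 runs it on estimates that can have negative entries.

> **Algorithm 1:** $\mathsf M(y;\mathcal T,\tau,\eta)$
>
> **Input:** vector $y$, trunk $\mathcal T$, threshold $\tau$, parameter $\eta>0$.
>
> 1. Set $\mathcal S=\emptyset$.
> 2. For each $p\in\mathcal T$ in postorder:
>    - Set $\lambda_p=\exp\big(\eta(F_{y,\mathcal S}(p)-\tau)\big)$.
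>    - Set $Q_p=\prod_cZ_c$ over the children $c\in\mathcal T\setminus\mathcal S$ of $p$. An empty product is $1$.
>    - Set $Z_p=\lambda_p+Q_p$, and add $p$ to $\mathcal S$ with probability $\lambda_p/Z_p$.
> 3. For each $p\in\mathcal S$, let $z_p$ be $F_{y,\mathcal S}(p)$ plus independent logistic noise, with density $t\mapsto\eta/(2+e^{\eta t}+e^{-\eta t})$.
> 4. Output $o=(\mathcal S,z)$.

Each node uses its own independent coin. The values $\lambda_p,Q_p,Z_p$ depend only on decisions strictly below $p$, and $Z_p\ge1$. Let $g(y;o)$ denote the density of the output.

The *piece* $\mathcal P_{\mathcal S}(p)$ is the set of nodes $u\in\mathcal T$ with $u\succeq p$ for which no $s\in\mathcal S$ satisfies $u\succeq s\succ p$. The pieces of the nodes in $\mathcal S\cup\{*\}$ partition $\mathcal T$. A node $u$ stays unselected with probability $Q_u/Z_u$, and these probabilities telescope over a piece:
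$$\prod_{u\in\mathcal P_{\mathcal S}(p)\setminus\{p\}}\frac{Q_u}{Z_u}=\frac1{Q_p},\qquad\prod_{u\in\mathcal P_{\mathcal S}(p)}\frac{Q_u}{Z_u}=\frac1{Z_p}.\tag{3}$$

### 3.3 Proof Of Privacy

**Lemma 3.3.1 (Reciprocal Density)** Fix $\mathcal T,\tau,\eta$ and an output $o=(\mathcal S,z)$. There are finitely many constants $c_a>0$ and vectors $v_a$, not depending on $y$, such that
$$\frac1{g(y;o)}=\sum_ac_a\,e^{\eta\langle v_a,y\rangle}\quad\text{for all }y.\tag{4}$$
Every entry of $v_a$ lies in $[-2,2]$. If $\mathcal T$ has at most $k$ tips, there is a set $\mathcal W_a$ of at most $3|\mathcal S|+2k$ nodes such that $v_a(x)$ is determined by $\{u\in\mathcal W_a:x\succeq u\}$.

*Proof.* Write $F=F_{y,\mathcal S}$. Applying (3) to each piece gives
$$\frac1{g(y;o)}=Z_*^{\,\mathbb 1[*\notin\mathcal S]}\prod_{p\in\mathcal S}\frac{Z_pQ_p}{\lambda_p}\cdot\frac{2+e^{\eta(z_p-F(p))}+e^{-\eta(z_p-F(p))}}{\eta}.\tag{5}$$
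By induction, $Z_p=\sum_{\mathcal A}\prod_{u\in\mathcal A}\lambda_u$, where $\mathcal A$ ranges over the antichains of $\mathcal P_{\mathcal S}(p)$. Likewise $Q_p$ is the sum over the antichains that omit $p$. Now expand (5). A term $a$ chooses an antichain for each factor $Z_p$ or $Q_p$, and one of three summands for each noise factor. Each term has the form in (4).

The nodes of an antichain in $\mathcal P_{\mathcal S}(p)$ have disjoint cells inside $\mathcal C_{\mathcal S}(p)$. Hence, for $x\in\mathcal C_{\mathcal S}(p)$, the factors $Z_p$ and $Q_p$ each contribute $0$ or $1$ to $v_a(x)$. The factor $1/\lambda_p$ contributes $-1$, and the noise factor contributes $-1$, $0$ or $1$. Other pieces contribute nothing, so $|v_a(x)|\le2$.

Let $\mathcal W_a$ consist of $\mathcal S$ and all chosen antichains. The position of $x$ relative to these nodes determines $v_a(x)$. An antichain in a piece is no larger than the number of lowest nodes of that piece. Each lowest node is a tip of $\mathcal T$ or has a child in $\mathcal S$, so there are at most $k+|\mathcal S|$ of them over all pieces. At most two antichains are chosen per piece, which gives the size bound. □

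**Theorem 3.3.2 (Privacy)** For all $y,y'$ and $o$, we have $g(y;o)\le e^{2\eta\|y-y'\|_1}g(y';o)$. In particular, Algorithm 1 on a fixed trunk is $2\eta$-DP.

*Proof.* Each term of (4) changes by a factor of at most $e^{2\eta\|y-y'\|_1}$. □

We will also need to skip nodes that have no data below them.

**Lemma 3.3.3 (Empty Nodes)** Let $\mathcal T\subseteq\mathcal T'$ be trunks, and suppose that $y$ vanishes on all leaves at or below nodes of $\mathcal T'\setminus\mathcal T$. Then
$$d_{\rm TV}\big(\mathsf M(y;\mathcal T,\tau,\eta),\,\mathsf M(y;\mathcal T',\tau,\eta)\big)\le2|\mathcal T'|e^{-\eta\tau}.$$

*Proof.* Add the missing nodes one at a time, from the top down. A new node $u$ has $\lambda_u=\lambda:=e^{-\eta\tau}$. Fix an output that does not select $u$. Then $u$ joins one piece, and each antichain of the enlarged piece is an old antichain, with or without $u$. So at most two factors of (5) change, and each grows by a factor of at most $1+\lambda$. The new density is at least $(1+\lambda)^{-2}\ge1-2\lambda$ times the old one. Each step therefore costs at most $2\lambda$. □

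### 3.4 Coverage And Error

The cell of $p$ is determined by its *boundary*, the set of highest selected nodes strictly below $p$. The boundary belongs to $\mathfrak B(p)$, the family of antichains of nodes $b\in\mathcal T$ with $b\succ p$. This family is too large for a plain union bound. The next lemma provides a weighted one, which we use both here and in the streaming setting.

**Lemma 3.4.1 (Counting Boundaries)** Let $y\ge0$ be fixed, let $|\mathcal T|\le N$, and let $\mathcal S\subseteq\mathcal T$ be any random set. Let $E_{\mathcal B}$ be the event that every $b\in\mathcal B$ satisfies $b\in\mathcal S$ and $F_{y,\mathcal S}(b)\ge\tau/2$. Then for every $p\in\mathcal T$,
$$\sum_{\mathcal B\in\mathfrak B(p)}\Pr[E_{\mathcal B}]\;N^{-2F_{y,\mathcal B}(p)/\tau}\le e .$$

*Proof.* Fix an outcome $\mathcal S$, and let $\mathcal G=\{b\in\mathcal S:b\succ p,\ F_{y,\mathcal S}(b)\ge\tau/2\}$. Then $E_{\mathcal B}$ holds exactly when $\mathcal B\subseteq\mathcal G$. For such $\mathcal B$, let $\mathcal U(\mathcal B)$ be the set of nodes of $\mathcal G$ that are not at or below a node of $\mathcal B$. The highest nodes of $\mathcal G\setminus\mathcal U(\mathcal B)$ form $\mathcal B$, so the map $\mathcal B\mapsto\mathcal U(\mathcal B)$ is injective.

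Let $u\in\mathcal U(\mathcal B)$ and $x\in\mathcal C_{\mathcal S}(u)$. If $x\succeq b$ for some $b\in\mathcal B$, then $b$ and $u$ are comparable, so $b\succ u$. As $b\in\mathcal S$, this contradicts $x\in\mathcal C_{\mathcal S}(u)$. Hence the disjoint cells $\mathcal C_{\mathcal S}(u)$ all lie in $\mathcal C_{\mathcal B}(p)$, and $F_{y,\mathcal B}(p)\ge|\mathcal U(\mathcal B)|\,\tau/2$. Summing over the antichains $\mathcal B\subseteq\mathcal G$,
$$\sum_{\mathcal B}N^{-2F_{y,\mathcal B}(p)/\tau}\le\sum_{\mathcal U\subseteq\mathcal G}N^{-|\mathcal U|}\le(1+1/N)^N\le e.$$
Taking expectations proves the lemma. □

**Theorem 3.4.2 (Coverage And Error)** Let $y\ge0$, $|\mathcal T|\le N$, $0<\alpha\le\tau/2$ and $\eta\alpha\ge6\ln N$. Except with probability $6Ne^{-\eta\alpha/2}$, Algorithm 1 satisfies both of the following.

1. Every $p\in\mathcal S$ has $F_{y,\mathcal S}(p)\ge\tau-\alpha$ and $|z_p-F_{y,\mathcal S}(p)|\le\alpha$.
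2. Every $p\in\mathcal T\setminus\mathcal S$ has $F_{y,\mathcal S}(p)\le\tau+\alpha$.

*Proof.* A node with residual count below $\tau-\alpha$ is selected with probability at most $\lambda_p\le e^{-\eta\alpha}$. A noise variable exceeds $\alpha$ in magnitude with probability at most $2e^{-\eta\alpha}$. So the first claim fails with probability at most $3Ne^{-\eta\alpha}$.

Suppose that the first claim holds and the second fails at $p$. Let $\mathcal B$ be the boundary of $p$. Then $E_{\mathcal B}$ holds, no node of $\mathcal P_{\mathcal B}(p)$ is selected, and $F:=F_{y,\mathcal B}(p)>\tau+\alpha$.

For fixed $\mathcal B$, the event $E_{\mathcal B}$ depends only on the coins at or below $\mathcal B$. Given $E_{\mathcal B}$, equation (3) shows that no node of $\mathcal P_{\mathcal B}(p)$ is selected with probability $1/Z_p\le e^{-\eta(F-\tau)}$. We have both $F-\tau\ge\alpha$ and $F-\tau\ge\frac{\alpha F}{\tau+\alpha}\ge\frac{2\alpha F}{3\tau}$. Averaging the two bounds gives
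$$e^{-\eta(F-\tau)}\le e^{-\eta\alpha/2}N^{-2F/\tau}.$$
By Lemma 3.4.1, the sum over all $p$ and $\mathcal B$ is at most $e\cdot Ne^{-\eta\alpha/2}$. □

## 4 Streaming Private Hierarchical Heavy Hitters

### 4.1 Technical Overview

There are two obstacles. The errors of up to $n/\tau$ selected descendants add up in a single residual count. Also, inserting one record can change a compact sketch almost everywhere.

When $\alpha$ is large, a random sample overcomes both. It needs about $n\tau/\alpha^2$ records. The difficulty is that the cells depend on the sample, and Lemma 3.4.1 deals with this.

When $\alpha$ is smaller, we move each record to a nearby representative and use a sample to cancel the bias. The errors of $k$ descendants then grow like $\sqrt k$. This sketch is highly sensitive to insertions, and we do not bound its sensitivity. We use it to draw from almost exactly the distribution that Algorithm 1 has *on the true data*. Privacy and accuracy are then inherited from Section 3.

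> **Remark:** The merging scheme below is in the style of Munro and Paterson [13]. Using an unbiased estimator to make a sketch's output depend only on the exact answer is an idea from private approximations [14, 15]. Estimating a reciprocal by a geometric series is known in Monte Carlo methods [16]. Lemma 3.3.1 is what makes these ideas apply to the entire HHH output.

### 4.2 Running On A Sample

> **Algorithm 2:** $\mathsf{Sample}(X;\mathcal T,\tau,\alpha,\Lambda)$
>
> 1. Set $q=\min\{1,500\Lambda\tau/\alpha^2\}$ and $\eta=40\Lambda/\alpha$.
> 2. Keep each record independently with probability $q$. Let $y$ be the count vector of the kept records, divided by $q$.
> 3. Output $\mathsf M(y;\mathcal T,\tau,\eta)$.

The trunk is needed only after the stream ends.

**Theorem 4.2.1 (Sampling)** Let $0<\alpha\le\tau/2$ and $\Lambda\ge1$, and fix a trunk with $|\mathcal T|\le e^\Lambda$. Algorithm 2 is $(160\Lambda/\alpha)$-DP. Except with probability $e^{-\Lambda}$, its output is $\alpha$-accurate on $\mathcal T$.

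*Proof.* **Privacy.** By Theorem 3.3.2, step 3 is $(2\eta/q)$-DP in the kept records. This suffices if $q=1$. If $q<1$, then $2\eta/q\le1$, and Theorem 2.2.2 bounds the privacy parameter by $q(e^{2\eta/q}-1)\le4\eta$.

**Accuracy.** Apply Theorem 3.4.2 to $y$, with error $\alpha/4$ and $N=e^\Lambda$. Its conclusions hold on an event $G$ with $\Pr[G]\ge1-6e^{-4\Lambda}$. Put $\gamma=\alpha/(4\tau)$, and call $p\in\mathcal T$ *good* if
$$|F_{y,\mathcal S}(p)-F_{X,\mathcal S}(p)|\le\gamma\max\{F_{X,\mathcal S}(p),\tau\}.$$
Assume $G$, let $p$ be good, and write $F=F_{X,\mathcal S}(p)$.

- If $p\in\mathcal S$, then $F\ge\tau-\alpha/2\ge\tau/2$. Also $|z_p-F|\le2\gamma\max\{F,\tau\}\le\alpha F/\tau$.
- If $p\notin\mathcal S$ and $F>\tau$, then $(1-\gamma)F\le\tau+\alpha/4$, which gives $F\le\tau+\alpha$.

It remains to bound the probability that $G$ holds and some node is not good. Take a lowest such node $p$, and let $\mathcal B$ be its boundary. The nodes of $\mathcal B$ are good and selected. So the event $E_{\mathcal B}$ of Lemma 3.4.1 holds *for the true counts $X$*. In addition, the event
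$$D_{p,\mathcal B}:\quad|F_{y,\mathcal B}(p)-F_{X,\mathcal B}(p)|>\gamma\max\{F_{X,\mathcal B}(p),\tau\}$$
holds.

Now fix $p$ and $\mathcal B$. The event $E_{\mathcal B}$ depends only on the coins of nodes and records at or below $\mathcal B$. The event $D_{p,\mathcal B}$ depends only on the coins of records in $\mathcal C_{\mathcal B}(p)$. The two events are therefore independent.

If $q=1$, then $D_{p,\mathcal B}$ is impossible. Otherwise, (2) and $\max\{F,\tau\}\ge(F+\tau)/2$ give
$$\Pr[D_{p,\mathcal B}]\le2\exp\Big(-5\Lambda\big(1+F_{X,\mathcal B}(p)/\tau\big)\Big)\le2e^{-5\Lambda}N^{-2F_{X,\mathcal B}(p)/\tau}.$$
By Lemma 3.4.1, $\sum_{p,\mathcal B}\Pr[E_{\mathcal B}]\Pr[D_{p,\mathcal B}]\le6e^{-4\Lambda}$. The total failure probability is at most $12e^{-4\Lambda}\le e^{-\Lambda}$. □

### 4.3 Simulating The Offline Mechanism

Fix $n\ge2$, $k\ge1$, $\eta>0$ and an integer $R\ge1$. Assume that
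$$q:=100R\eta\sqrt k\le1.$$

**The sketch.** Let $J=\lceil qn\log_2n\rceil$. We keep the records in groups. A group at level $j$ has $2^j$ records and stores only one leaf, its *representative*. A new record enters level $0$ as its own representative. When a level holds $2J$ groups, we sort them by representative and merge consecutive pairs. Each pair keeps its larger representative and moves up one level.

We also keep $R^2$ independent samples of the stream, each at rate $q$. A sampled record stores its own leaf and the name of its current group.

Let $x_i$ be the $i$-th record, and let $r_i$ be the representative of its final group.

**Lemma 4.3.1 (Few Crossings)** At most $O(J\log n)$ groups exist at any time. For every node $u$, at most $1/q$ indices $i$ have exactly one of $x_i,r_i$ at or below $u$.

*Proof.* There are $O(\log n)$ levels, each with at most $2J$ groups. Now cut the ordered leaves into a prefix and a suffix. In one round of merges at level $j$, at most one pair straddles the cut, so at most $2^j$ records change side. Level $j$ has at most $n/(2J2^j)$ rounds, and at most $\log_2n$ levels have any. So at most $n\log_2n/(2J)\le1/(2q)$ records ever change side. The leaves of $u$ are delimited by two cuts. □

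**Two estimators.** Consider one of the samples, and let $s_i\in\{0,1\}$ indicate whether it contains record $i$. For a vector $v$, put $d_i=v(x_i)-v(r_i)$. From the sketch we can compute
$$Y=\sum_i\Big(\mathbf 1_{r_i}+\frac{s_i}q(\mathbf 1_{x_i}-\mathbf 1_{r_i})\Big),\qquad \widehat E_v=e^{\eta\sum_iv(r_i)}\prod_i\Big(1+\frac{s_i}q(e^{\eta d_i}-1)\Big).$$
They estimate $X$ and $e^{\eta\langle v,X\rangle}$. With $\xi_i=s_i/q-1$, their errors are
$$\Delta_v:=\eta\langle v,Y-X\rangle=\eta\sum_i\xi_id_i,\qquad U_v:=\frac{\widehat E_v}{e^{\eta\langle v,X\rangle}}=\prod_i\big(1+\xi_i(1-e^{-\eta d_i})\big).$$

**Lemma 4.3.2 (Moments)** Let $v$ be a fixed vector $v_a$ from Lemma 3.3.1, for a trunk with at most $k$ tips and an output with $|\mathcal S|\le k$. Then $\mathbb Ee^{t\Delta_v}\le2$ for $|t|\le4R$. Moreover $U_v>0$, $\mathbb EU_v=1$ and $\mathbb EU_v^{\pm R}\le2$.

*Proof.* We have $|d_i|\le4$, and $d_i=0$ unless a node of $\mathcal W_a$ separates $x_i$ from $r_i$. Since $|\mathcal W_a|\le5k$, Lemma 4.3.1 gives $\sum_id_i^2\le80k/q$. The grouping is deterministic. The $\xi_i$ are independent and centred, with $|\xi_i|\le1/q$ and $\mathbb E\xi_i^2\le1/q$. Hence
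$$\eta^2\sum_id_i^2\,\mathbb E\xi_i^2\le\frac{80\eta^2k}{q^2}=\frac{0.008}{R^2}.$$
For $|t|\le4R$ we have $|t\eta\xi_id_i|\le1$. The inequality $e^w\le1+w+w^2$ for $|w|\le1$ then gives $\mathbb Ee^{t\Delta_v}\le e^{0.128}\le2$.

Next put $w_i=\xi_i(1-e^{-\eta d_i})$. As $\eta\le1/100$, we have $|w_i|\le2\eta|\xi_id_i|\le1/(4R)$. So $U_v>0$, and independence gives $\mathbb EU_v=1$. For $t=\pm R$ and $|w|\le1/(4R)$, Taylor's theorem gives $(1+w)^t\le1+tw+3R^2w^2$. Therefore
$$\mathbb EU_v^t\le\exp\Big(3R^2\sum_i\mathbb Ew_i^2\Big)\le e^{0.096}\le2.\qquad\square$$

For a fixed output $o$, equation (4) defines a distribution on its terms:
$$\pi_y(a):=g(y;o)\,c_a\,e^{\eta\langle v_a,y\rangle}.$$
It is easy to sample, because the choices for the factors of (5) are independent. For a factor $Z_p$, move up the piece. Give a node $u$ the antichain $\{u\}$ with probability $\lambda_u/Z_u$, and otherwise the union of the antichains of its children in the piece. For $Q_p$, always take the union at $p$. For a noise factor, choose a summand in proportion to its value.

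> **Algorithm 3:** $\mathsf{Simulate}(\mathcal T,\tau)$
>
> Run $R$ trials, each with its own $R$ samples. Return the first accepted output, or the empty output if there is none. One trial is as follows.
>
> 1. Compute $Y$ from the first sample, and draw $o=(\mathcal S,z)$ from $\mathsf M(Y;\mathcal T,\tau,\eta)$. Reject if $|\mathcal S|>k$.
> 2. For $j=1,\dots,R-1$:
>    - Draw a fresh term $a$ from $\pi_Y$, and compute $\widehat E_{v_a}$ from an unused sample.
>    - Set $V_j=\widehat E_{v_a}\,e^{-\eta\langle v_a,Y\rangle}$, and let $\theta_j$ be $V_j/2$ clipped to $[\frac14,1]$.
> 3. Accept $o$ with probability $\frac14\sum_{m=0}^{R-1}\prod_{j=1}^m(1-\theta_j)$.

The number in step 3 lies in $[0,1]$ because every $\theta_j$ lies in $[\frac14,1]$.

**Theorem 4.3.3 (Simulation)** Fix $X$ and a trunk $\mathcal T$ with at most $k$ tips. Let $\omega$ be the probability that $\mathsf M(X;\mathcal T,\tau,\eta)$ selects more than $k$ nodes, and let $\zeta=21(3/4)^R$. The output of Algorithm 3 is within total variation distance $4(\omega+\zeta)$ of $\mathsf M(X;\mathcal T,\tau,\eta)$.

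*Proof.* We may assume $\omega,\zeta\le1/4$. Fix an output $o$ with $|\mathcal S|\le k$. Let $A(Y)$ be the probability that steps 2 and 3 accept this $o$, given $Y$. The density with which one trial proposes and accepts $o$ is
$$\mu(o)=\mathbb E[g(Y;o)A(Y)]=g(X;o)\,\mathbb E[\rho A(Y)],\qquad\rho:=\frac{g(Y;o)}{g(X;o)}.$$
Here and below, $o$ is held fixed and $Y$ has its unconditioned distribution. We show that $\mathbb E[\rho A(Y)]$ is close to $1/2$.

**The ratio estimates.** Write $\Delta_a$ and $U_a$ for $\Delta_{v_a}$ and $U_{v_a}$. They come from different samples. By definition,
$$\pi_Y(a)=\rho\,\pi_X(a)\,e^{\Delta_a},$$
and $V_j=e^{-\Delta_a}U_a$ when term $a$ is drawn. It follows that $\mathbb E[V_j\mid Y]=\rho$.

Summing the last display over $a$ gives $1/\rho=\sum_a\pi_X(a)e^{\Delta_a}$. By Jensen's inequality, $\rho^2\le\sum_a\pi_X(a)e^{-2\Delta_a}$, so Lemma 4.3.2 gives $\mathbb E\rho^2\le2$. For $t=\pm R$ we have $|2(1-t)|\le4R$. Cauchy–Schwarz and Lemma 4.3.2 then give
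$$\mathbb EV_j^t=\sum_a\pi_X(a)\;\mathbb E\big[\rho\,e^{(1-t)\Delta_a}\big]\;\mathbb EU_a^t\le\sqrt2\cdot\sqrt2\cdot2=4.$$

**Clipping.** Pointwise, $|\theta_j-V_j/2|\le(V_j/2)^R+\frac14(2V_j)^{-R}$. Let $\bar\theta=\mathbb E[\theta_j\mid Y]$, which lies in $[\frac14,1]$. Then
$$\mathbb E\,|\bar\theta-\rho/2|\le5\cdot2^{-R}.$$

**Acceptance.** Given $Y$, the $\theta_j$ are independent and identically distributed. So $A(Y)=\big(1-(1-\bar\theta)^R\big)/(4\bar\theta)$, and
$$|2\rho A(Y)-1|\le\Big|\frac{\rho}{2\bar\theta}-1\Big|+(1-\bar\theta)^R\le4|\bar\theta-\rho/2|+(3/4)^R.$$
The right side has expectation at most $\zeta$. Hence, for every $o$ with $|\mathcal S|\le k$,
$$\tfrac{1-\zeta}2\,g(X;o)\le\mu(o)\le\tfrac{1+\zeta}2\,g(X;o).$$

**Repetition.** The trials are independent, and each accepts with probability at least $(1-\zeta)(1-\omega)/2\ge1/4$. All of them reject with probability at most $(3/4)^R$. Given that some trial accepts, the returned output has density at least $\frac{1-\zeta}{1+\zeta}g(X;o)$ at every $o$ with $|\mathcal S|\le k$. The total variation distance is thus at most $\omega+2\zeta+(3/4)^R$. □

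### 4.4 The Full Algorithm

We first find a small trunk privately, and then solve the problem on that trunk. Both stages collect their data during the same pass, with independent randomness.

> **Algorithm 4:** Streaming DP-HHH
>
> **Parameters:** $k=4n/\tau$, $\;R=\lceil25L\rceil$, $\;\eta=120\ell/\alpha+10L/\tau$.
>
> 1. Run $\mathsf{Sample}$ with threshold $\tau/2$, error $\tau/4$ and $\Lambda=2L$, on the smallest trunk that contains its sampled records. Let $\mathcal S_0$ be the selected set.
> 2. If $|\mathcal S_0|\le k$, let $\mathcal T$ be the smallest trunk containing $\mathcal S_0$. Otherwise let $\mathcal T=\{*\}$.
> 3. Use one of two branches, chosen in advance.
>    - **(a)** If $100R\eta\sqrt k>1$ or $\min\{n,Ln\tau/\alpha^2\}\le L^4(n/\alpha)\sqrt{n/\tau}$, output $\mathsf{Sample}(X;\mathcal T,\tau,\alpha,3\ell)$.
>    - **(b)** Otherwise output $\mathsf{Simulate}(\mathcal T,\tau)$, using the sketch with parameters $k,\eta,R$.
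>
> Return the empty output instead if a sample at rate $q$ ever exceeds $2qn+30L$ records, or if branch (a) selects more than $k$ nodes.

**Theorem 4.4.1 (Privacy, Coverage, Error And Memory)** Let $\beta,\delta\in(0,\frac13]$, $0<\varepsilon\le L$ and $C=2560$. Suppose that
$$\alpha\ge\frac{C\ell}\varepsilon\qquad\text{and}\qquad\max\Big\{2\alpha,\frac{CL}\varepsilon\Big\}\le\tau\le n.$$
On every hierarchy of height $h$, Algorithm 4 is $(\varepsilon,\delta)$-DP, and its output is $\alpha$-accurate with probability at least $1-\beta$. It makes one pass, runs in time polynomial in $n,h,L$, and uses
$$O\Big(\min\Big\{n,\ L\,\frac{n\tau}{\alpha^2},\ L^4\,\frac n\alpha\sqrt{\frac n\tau}\Big\}\Big)\text{ words.}$$

*Proof.* The hypotheses give $\tau\ge C$, $1\le\ell\le L$ and $e^L\ge9nh$. The trunk $\mathcal T$ always has at most $k$ tips, and
$$|\mathcal T|\le kh+1\le5nh/\tau\le\min\{e^{3\ell},e^L\}.$$

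**An ideal algorithm.** Fix a trunk $\mathcal T_0$ with at most $nh+1$ nodes that contains all records of the input. We change Algorithm 4 in three ways and bound the effect of each in total variation.

- *Remove the caps on sample sizes.* There are at most $R^2+1\le e^{4L}$ samples. By (2), each overflows with probability at most $2e^{-10L}$. The effect is at most $2e^{-6L}$.
- *Run step 1 on $\mathcal T_0$.* In that step, the noise parameter times the threshold equals $160L$. By Lemma 3.3.3, the effect is at most $2e^{-159L}$.
- *In branch (b), output $\mathsf M(X;\mathcal T,\tau,\eta)$ itself.* If this selects more than $k$ nodes, one of them has residual count below $\tau/4$. So $\omega\le|\mathcal T|e^{-3\eta\tau/4}\le e^{-6L}$. The sketch is independent of $\mathcal T$, and $(3/4)^R\le e^{-7L}$. By Theorem 4.3.3, the effect is at most $e^{-4L}$.

The real and ideal outputs are therefore within distance $e^{-3L}$.

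**Privacy.** Given two neighbouring streams, let $\mathcal T_0$ be the smallest trunk containing the records of the longer one, and use it for both. By Theorem 4.2.1, the ideal step 1 has privacy parameter $1280L/\tau\le\varepsilon/2$. For each fixed $\mathcal T$, branch (a) has parameter $480\ell/\alpha\le\varepsilon/2$. By Theorem 3.3.2, the ideal branch (b) has parameter $2\eta\le\varepsilon/2$.

By composition, the two ideal output distributions agree within a factor $e^\varepsilon$ on every event. Returning to the real outputs adds at most $(1+e^\varepsilon)e^{-3L}\le\delta$.

**Coverage and error.** Consider the ideal algorithm. Except with probability $e^{-2L}$, step 1 is accurate on $\mathcal T_0$. In that case each node of $\mathcal S_0$ has residual count at least $\tau/4$, so $|\mathcal S_0|\le k$.

A node $p\notin\mathcal T$ then has no node of $\mathcal S_0$ at or below it. If $p\in\mathcal T_0$, coverage in step 1 gives $f_X(p)\le3\tau/4$. Otherwise $f_X(p)=0$. So all nodes outside $\mathcal T$ satisfy the final coverage condition.

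On $\mathcal T$, branch (a) is $\alpha$-accurate except with probability $e^{-3\ell}$, by Theorem 4.2.1. An accurate output has at most $2n/\tau$ nodes, so it is not discarded. Theorem 3.4.2, with error $\alpha/4$ and $N=e^{3\ell}$, gives the same guarantee for branch (b). The real algorithm fails with probability at most $e^{-2L}+e^{-3\ell}+e^{-3L}\le\beta$.

**Memory.** Step 1 stores $O(\min\{n,Ln/\tau\})$ records, which is within the claimed bound. Branch (a) stores $O(\min\{n,Ln\tau/\alpha^2\})$ records.

For branch (b), the rate is $q=100R\eta\sqrt k=O(L^2\sqrt{n/\tau}/\alpha)$, and $qn\ge L$. The groups and samples take
$$O\big(qn(\log^2n+R^2)\big)=O\big(L^4(n/\alpha)\sqrt{n/\tau}\big)$$
words. If $q>1$, this last bound is $\Omega(n)$, so branch (a) meets it as well.

After the pass, we store a trunk by its tips and traverse it in postorder. The finished nodes whose parents are unfinished form an antichain, so there are no more of them than there are tips. We stop any run of Algorithm 1 once it selects more than $k$ nodes. A term $a$ takes $O(k)$ words, and residual counts can be recomputed from the stored leaves. The remaining work thus takes polynomial time within the same memory bound. □

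## 5 Lower Bounds

In this section $\mathcal H$ is the complete binary tree, $\tau$ is an integer, and
$$h\ge2\log_2n+6,\qquad\alpha\ge10,\qquad80\alpha\le\tau\le n/400.\tag{6}$$
Both bounds use only the coverage condition. A word has $O(h)$ bits here, so Algorithm 4 stores $O(L^4hs^\star)$ bits during the pass.

### 5.1 Memory

We reduce from augmented indexing [18], using the random-sign encoding of Jayram, Kumar and Sivakumar [17]. The second player forces many nodes to be selected, so that one residual count measures a Hamming distance.

**Theorem 5.1.1 (Memory Lower Bound)** Assume (6). Any randomised one-pass algorithm that satisfies coverage with probability at least $2/3$ on every stream uses $\Omega(hs^\star)$ bits.

*Proof.* **Parameters.** Let $m^\star=\min\{\alpha^2,\ \tau^2/(64\alpha^2),\ n/(4\tau)\}$, which is at least $100$. Let $\nu$ be the largest odd integer with $100\nu\le m^\star$. Put
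$$m=100\nu\ge m^\star/3,\qquad w=\lceil3\alpha/\sqrt m\rceil\le4\alpha/\sqrt m,\qquad M=\lfloor n/(2mw)\rfloor.$$
Then $30\alpha\le mw\le\tau/2$ and $M\ge n/(4mw)$.

Choose nodes $u_1,\dots,u_M$ at depth $\lceil\log_2M\rceil$. For each $j$, choose nodes $u_{j,1},\dots,u_{j,m}$ that lie $\lceil\log_2m\rceil$ levels below the left child of $u_j$. Their subtrees have a common height $d\ge h-\log_2n-2$, so $d-1\ge h/2$.

**The game.** Alice holds uniformly random vectors $a_{t,j}\in\{\pm1\}^\nu$ for $t\in[d-1]$ and $j\in[M]$. Bob wants one coordinate $a_{t,j}(c)$, and he knows all $a_{t',j'}$ with $t'<t$. They share independent uniform vectors $r_1,\dots,r_m\in\{\pm1\}^\nu$. We identify the signs $\pm1$ with left and right.

For each pair $(j,i)$, Alice walks down from $u_{j,i}$. Her step $t\le d-1$ goes in direction $\operatorname{sign}\langle a_{t,j},r_i\rangle$, and her last step goes left. She inserts $w$ copies of the leaf she reaches. This makes at most $n/2$ records in total. She then sends the memory state to Bob.

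For each $i\in[m]$, Bob follows the first $t-1$ steps of walk $(j,i)$. He takes one more step in direction $r_i(c)$ and reaches an internal node $p_i$. He inserts $\lceil2\tau/3\rceil$ records in each of the two child subtrees of $p_i$. He also inserts $\tau-mw/2$ records below the right child of $u_j$. This makes at most $2m\tau\le n/2$ records.

**Decoding.** Suppose that coverage holds. A strict descendant of $p_i$ has count at most $\lceil2\tau/3\rceil+w<\tau-\alpha$, so it is not selected. Hence $p_i$ has residual count at least $4\tau/3$ and is selected. Every other strict descendant of $u_j$ then has residual count at most $\max\{mw,\tau-mw/2\}<\tau-\alpha$, and is not selected.

Let $\sigma_i=r_i(c)\operatorname{sign}\langle a_{t,j},r_i\rangle$. The node $p_i$ claims Alice's $w$ records exactly when $\sigma_i=1$. Therefore
$$F_{X,\mathcal S}(u_j)=\tau-\frac w2\sum_{i=1}^m\sigma_i.$$
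For a fixed input of Alice, the $\sigma_i$ are independent, and
$$\mathbb E[a_{t,j}(c)\,\sigma_i]=2^{-(\nu-1)}\binom{\nu-1}{(\nu-1)/2}\ge\frac1{2\sqrt\nu}=\frac5{\sqrt m}.$$
By Chebyshev's inequality, $a_{t,j}(c)\sum_i\sigma_i\ge\sqrt m$ with probability at least $15/16$. In that case the residual count of $u_j$ is at most $\tau-\frac32\alpha$ if $a_{t,j}(c)=1$, and at least $\tau+\frac32\alpha$ otherwise. By checking whether $u_j\in\mathcal S$, Bob is correct with probability at least $\frac{15}{16}\cdot\frac23=\frac58$.

**Information.** Order Alice's signs by increasing $t$, and let $H_2$ be binary entropy. By Fano's inequality, the memory state carries at least $1-H_2(3/8)>0$ bits of information about each sign, given the earlier signs and the shared vectors. By the chain rule, its length is $\Omega(\nu M(d-1))$. Finally,
$$\nu M\ge\frac n{400w}\ge\frac{n\sqrt m}{1600\alpha}=\Omega\Big(\frac n\alpha\min\Big\{\alpha,\frac\tau\alpha,\sqrt{\frac n\tau}\Big\}\Big)=\Omega(s^\star).\qquad\square$$

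### 5.2 Error

The last bound is a packing argument in the style of Hardt and Talwar [19].

**Theorem 5.2.1 (Error Lower Bound)** Assume (6), $\beta\le1/3$ and $\delta\le\beta/(nh)$. If an $(\varepsilon,\delta)$-DP algorithm satisfies coverage with probability at least $1-\beta$ on every stream, then $\alpha\ge\ell/(6\varepsilon)$.

*Proof.* Choose $K=\lfloor n/(2\tau)\rfloor$ nodes at depth $\lceil\log_2K\rceil$. Let $X_0$ place $\tau-\lfloor\alpha\rfloor-1$ records on the leftmost leaf below each. Let $\mathcal V$ be the set of non-leaf nodes on the paths from the chosen nodes to these leaves. Then $|\mathcal V|\ge Kh/2\ge nh/(8\tau)$. On $X_0$, coverage forces $\mathcal S\cap\mathcal V=\emptyset$. So for some $p\in\mathcal V$, the event $\mathcal S\cap\mathcal V=\{p\}$ has probability at most $8\tau\beta/(nh)$ on $X_0$.

Form $X_p$ by adding $j=2\lfloor\alpha\rfloor+2$ records in the right subtree of $p$. Every strict descendant of $p$ still has count below $\tau-\alpha$, while $p$ has count above $\tau+\alpha$. Coverage on $X_p$ thus forces $p\in\mathcal S$. The strict ancestors of $p$ in $\mathcal V$ then have residual count zero, so $\mathcal S\cap\mathcal V=\{p\}$.

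By Theorem 2.2.3 and $j\le\tau$,
$$\frac23\le e^{j\varepsilon}\Big(\frac{8\tau\beta}{nh}+j\delta\Big)\le9e^{j\varepsilon-\ell}.$$
Hence $j\varepsilon\ge\ell-3$. By (6) we have $j\le3\alpha$ and $\ell\ge6$, and the claim follows. □

> **Remark:** Under (6), the upper and lower bounds on memory differ by a factor $O(L)$ when $\tau/\alpha\le\sqrt{n/\tau}$, and by $O(L^4)$ otherwise. We leave the exact logarithmic factors open.
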